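# Long Leaky Zero Attracting Diffusion LMS Filters With Colored Delay-Line Inputs: Learning Curves, Step-Size Limit and Critical Leakage

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Leakage is added to the diffusion least-mean-square (DLMS) algorithm to cope with colored inputs, yet the usual analysis treats successive regressors as independent. We analyze the leaky zero attracting DLMS algorithms on true tapped delay lines, with length $M\to\infty$ and step-size $c/M$ for any fixed $c$. The inputs are spatially independent sub-Gaussian linear processes, the noise is Gaussian, and the attractor has bounded total strength. We show that each node closes a feedback loop whose coefficients are the return probabilities of the network times the input autocorrelations. In any fixed network, an unstable loop makes the error grow exponentially over polynomially long horizons, whatever the leaky factor, while a positive-real condition with positive leakage guarantees stability. For balanced networks with $N$ nodes, mixing time $\tau$, stable loops and $\log^3M\ll N\ll M/\tau^2$, we obtain the exact limiting learning curve, the steady state deviation and a critical leaky factor. Above that factor, the network is almost surely exponentially stable. Below it, the linear error dynamics grow exponentially over any fixed number of time constants. On a ring with uniform weights and first-order autoregressive inputs, the critical factor can be strictly positive.

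## I. INTRODUCTION

DIFFUSION strategies let the nodes of a network estimate a common vector by alternating LMS updates with local averaging [2], [3]. A leakage term was introduced in [4] to protect them against strongly colored inputs, and zero attractors exploit sparsity [5], [6]. Shi and Zhao [1] combined the two in the leaky zero attracting DLMS (LZA-DLMS) algorithm and its reweighted version (LRZA-DLMS).

The premise of [1] is that colored inputs can destabilize DLMS and that leakage prevents this. Its main experiments use 20 nodes, 64 or 128 taps, and autoregressive inputs. Its theory, however, assumes temporally independent regressors and Gaussian weight errors, and is tested on five taps. This leaves three questions. How does a long diffusion filter learn from a colored delay line? When does color destabilize it? How much leakage restores stability?

Several analyses avoid the independence assumption. The closest is that of Piggott and Solo [7], who treat correlated regressors by averaging, for fixed dimensions and small step-sizes. Xie and Guo [8], and recently Gan, Chen and Wang [9], prove stability and error bounds under cooperative excitation when each update is nonexpansive. Wang, Mattingly and Lu [10] derive an exact long-filter limit for one node with independent regressors. To our knowledge, no exact learning curve is known for a diffusion network on colored delay lines when $\mu M$ does not vanish. The updates may then be expansive, so that stability depends on cooperation.

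We build on two older ideas. Clarkson and White [11] and Butterweck [12] approximate a single long LMS filter by a feedback loop built from the input autocorrelation. Positive-real conditions, energy arguments and stabilization by leakage are familiar for filtered-error and filtered-reference LMS [13], [14]. We prove that a diffusion network creates such an error filter by itself, and we identify it. Under the data model of Section III, with $\mu=c/M$ and $M\to\infty$, the results are as follows.

1. For every fixed network, we give a divergence criterion and a stability criterion (Theorem 3). Divergence sets in no later than $c=4/(a_{k,k}|r_k(1)|)$, however many nodes cooperate (Corollary 1). Here $a_{k,k}$ is a self-weight and $r_k(1)$ is a lag-one input correlation.
2. For large, balanced, well-mixing networks with stable loops, we find the limiting trajectory with either attractor, the noise level without an attractor, and the steady state (Theorems 1, 2 and 5).
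3. For the same networks, we determine the critical leaky factor (Theorem 4).

All results concern realizations of the algorithm. We make no claim about moments taken over the inputs, which rare bursts may dominate. Stability is proved for all time, and growth is proved over the finite horizons stated.

Section II introduces the algorithms and the feedback model, Section III contains the analysis, Section IV works out two examples, and Section V concludes.

*Notation*: Boldface marks vectors and matrices. Table I lists the remaining conventions.

TABLE I
MATHEMATICAL NOTATIONS

| Symbol | Description |
|---|---|
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or operator norm, Frobenius norm |
| $q$, $T$ | Arbitrary fixed positive numbers |
| w.h.p. | With probability at least $1-M^{-q}$ for large $M$ |
| $C$ | Constant independent of $M$ and time, which may depend on $q$ and change between lines |
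| $C_T$ | Such a constant that may also depend on $T$ |

## II. ALGORITHMS AND FEEDBACK MODEL

### A. THE LZA-DLMS AND LRZA-DLMS ALGORITHMS

Node $k\in\{1,\dots,N\}$ observes

$$d_k(i)=\mathbf u_{k,i}\mathbf w_o+v_k(i),\qquad \mathbf u_{k,i}=[u_k(i),\dots,u_k(i-M+1)].\tag{1}$$

Starting from $\mathbf w_{k,0}=\mathbf 0$, the adapt-then-combine algorithms of [1] compute $e_k(i)=d_k(i)-\mathbf u_{k,i}\mathbf w_{k,i-1}$ and

$$\boldsymbol\varphi_{k,i}=(1-\mu\gamma)\mathbf w_{k,i-1}+\mu\mathbf u_{k,i}^Te_k(i)-\rho\, g[\mathbf w_{k,i-1}],\qquad \mathbf w_{k,i}=\sum_l a_{l,k}\boldsymbol\varphi_{l,i}.\tag{2}$$

The attractor $g[w]=\operatorname{sign}(w)/(1+\varepsilon|w|)$ acts entrywise, and $\rho,\varepsilon\ge0$. The case $\varepsilon=0$ is LZA-DLMS, $\varepsilon>0$ is LRZA-DLMS, and $\rho=\gamma=0$ is DLMS. The combine-then-adapt versions generate the same sequence of combined estimates.

Let $\mathbf B$ be the row-stochastic matrix with $B_{kl}=a_{l,k}$, acting on the node index. Put $\beta=1-\mu\gamma$, $\lambda=\rho/\mu$ and $\mathbf U_i=\operatorname{diag}\{\mathbf u_{k,i}\}$. Stacking the errors $\tilde{\mathbf w}_{k,i}=\mathbf w_o-\mathbf w_{k,i}$ gives

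$$\tilde{\mathbf w}_i=\mathbf B\big(\beta\tilde{\mathbf w}_{i-1}-\mu\mathbf U_i^T\mathbf e_i+\mu\mathbf f_i\big),\qquad \mathbf e_i=\mathbf U_i\tilde{\mathbf w}_{i-1}+\mathbf v_i,\tag{3}$$

where $\mathbf f_{k,i}=\gamma\mathbf w_o+\lambda g[\mathbf w_{k,i-1}]$. The transition matrix $\boldsymbol\Phi(i)$ maps $\tilde{\mathbf w}_0$ to $\tilde{\mathbf w}_i$ when $\mathbf v=\mathbf f=\mathbf 0$.

### B. THE LOCAL FEEDBACK LOOPS

Let $r_k(t)$ and $S_k(\omega)$ be the autocorrelation and spectrum of $u_k$. Let $p_k(t)=(\mathbf B^t)_{kk}$ be the probability that the walk defined by $\mathbf B$ is back at $k$ after $t$ steps. Define

$$H_k(z)=\sum_{t\ge1}p_k(t)\,r_k(t)\,z^{-t}.\tag{4}$$

This filter has a simple meaning. A fraction $p_k(t)$ of an update made at node $k$ is present there $t$ steps later, and its direction has inner product about $Mr_k(t)$ with the current regressor. With $\mu=c/M$, the error therefore passes through $1/(1+cH_k)$.

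When these loops are stable, and $\boldsymbol\pi$ is the probability vector with $\boldsymbol\pi^T\mathbf B=\boldsymbol\pi^T$, we set

$$F(\omega)=\sum_k\frac{\pi_kS_k(\omega)}{1+cH_k(e^{\mathrm j\omega})},\qquad G(\omega)=N\sum_k\frac{\pi_k^2\sigma_k^2S_k(\omega)}{|1+cH_k(e^{\mathrm j\omega})|^2},\tag{5}$$

$$\gamma_*=-\min_\omega\operatorname{Re}F(\omega),\qquad \alpha=\gamma-\gamma_*.\tag{6}$$

Here $\sigma_k^2$ is the noise variance. Let $\mathbf F$ be the real $M\times M$ Toeplitz matrix with entries $\frac1{2\pi}\int_{-\pi}^{\pi} F(\omega)e^{\mathrm j\omega(m-m')}d\omega$, and define $\mathbf G$ likewise. Parseval's identity gives $\mathbf x^T(\mathbf F+\gamma\mathbf I)\mathbf x\ge\alpha\|\mathbf x\|^2$.

## III. PERFORMANCE ANALYSIS

Fix $c>0$, $\gamma\ge0$, $K\ge1$ and $0<\theta<1$. Let $M\to\infty$ with $\mu=c/M$. Everything else may depend on $M$. The first three assumptions hold throughout.

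**Assumption 1.** The inputs are $u_k(i)=\sum_{j\ge0}\psi_k(j)\xi_k(i-j)$ with $|\psi_k(j)|\le K\theta^j$. The $\xi_k(i)$ are independent and identically distributed in $i$, independent across $k$, and have zero mean, unit variance and $E\exp(\xi_k(i)^2/K^2)\le2$.

**Assumption 2.** The noises $v_k(i)\sim\mathcal N(0,\sigma_k^2)$ are independent of each other and of the inputs, with $1/K\le\sigma_k^2\le K$.

**Assumption 3.** $\|\mathbf w_o\|\le K$, $\lambda\sqrt M\le K$, $\lambda\varepsilon\le K$ and $N\le M$.

The next two are used only where stated.

**Assumption 4 (large network).** $\mathbf B$ is primitive and $1/K\le N\pi_k\le K$. Let $\tau$ be the least $t\ge1$ with $\max_k\sum_l|(\mathbf B^t)_{kl}-\pi_l|\le1/2$. Then $N/\log^3M\to\infty$ and $N\tau^2/M\to0$.

**Assumption 5 (stable loops).** $|1+cH_k(z)|\ge1/K$ for all $k$ and $|z|\ge1$.

In a *fixed network*, $N$, the primitive matrix $\mathbf B$ and the input laws do not depend on $M$. Constants may then depend on them.

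Note that $|r_k(t)|\le C\theta^{|t|}$ and $\|\mathbf f_{k,i}\|\le C$. Appendix A shows that w.h.p., for all $k,l$ and $1\le i,j\le M^q$,

$$\big|\mathbf u_{k,i}\mathbf u_{l,j}^T-Mr_k(i-j)1_{k=l}\big|\le C\sqrt{M\log M}.\tag{7}$$

For node-indexed quantities, write $\|\mathbf y\|_\pi^2=\sum_k\pi_k\|\mathbf y_k\|^2$. We measure $\boldsymbol\Phi(i)$ in this norm, in which $\mathbf B$ is nonexpansive. Split the error into its average $\mathbf x_i=\sum_k\pi_k\tilde{\mathbf w}_{k,i}$ and the disagreements $\mathbf y_{k,i}=\tilde{\mathbf w}_{k,i}-\mathbf x_i$. With $\mathbf D=\mathbf B-\mathbf 1\boldsymbol\pi^T$,

$$\mathbf x_i=\beta\mathbf x_{i-1}-\mu\sum_k\pi_k\big(\mathbf u_{k,i}^Te_k(i)-\mathbf f_{k,i}\big),\tag{8}$$

$$\mathbf y_i=(\beta\mathbf D)^i\mathbf y_0-\mu\sum_{j=1}^i\beta^{i-j}\mathbf D^{i-j+1}\big(\mathbf U_j^T\mathbf e_j-\mathbf f_j\big).\tag{9}$$

The entrywise absolute value $|\mathbf D^t|$ has row sums at most $2^{1-\lfloor t/\tau\rfloor}$, and $\sum_k\pi_k|\mathbf D^t|_{kl}\le2\pi_l$. The Cauchy–Schwarz inequality therefore gives

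$$\big\|\,|\mathbf D^t|\,\big\|_\pi\le Ce^{-t/(3\tau)}.\tag{10}$$

Under Assumption 4, put

$$\delta=N^{-1/3}\log M\to0,\qquad n=\lfloor MN^{-1/3}\rfloor,\qquad h=\mu n.$$

Divide time into blocks $I_b=\{(b-1)n+1,\dots,bn\}$, each a vanishing fraction of $1/\mu$. Write $\mathbf x^{(b)}=\mathbf x_{bn}$ and

$$\|\mathbf y\|_{[b]}^2=\frac1n\sum_{i\in I_b}\|\mathbf y_i\|_\pi^2,\qquad \mathrm{MSD}_b=\frac1{nN}\sum_{i\in I_b}\sum_k\|\tilde{\mathbf w}_{k,i}\|^2.$$

Thus $\mathrm{MSD}_b$ is the realized network mean-square deviation on a block.

On block $b$, let $\mathbf X_k$ be the $n\times M$ matrix with rows $\mathbf u_{k,i}$, and let $\mathbf v_k^{(b)}$ collect the noise of node $k$. Let $\mathbf Q_k$ be the $n\times n$ lower triangular Toeplitz matrix of the filter $1/(1+cH_k)$. Define

$$\boldsymbol\zeta_b=\frac1n\sum_k\pi_k\mathbf X_k^T\mathbf Q_k\mathbf v_k^{(b)},\qquad \bar{\mathbf f}_b=\frac1n\sum_{i\in I_b}\sum_k\pi_k\mathbf f_{k,i},\qquad \mathbf J=\mathbf I-h(\mathbf F+\gamma\mathbf I).$$

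The following reduction is our main tool. It is proved in Appendix B.

**Lemma 1.** Under Assumptions 1–5, w.h.p. the inputs have the following property. For all initial states, all sequences $\mathbf v,\mathbf f$ in (3), and all $b\le M^q$,

$$\mathbf x^{(b)}=\mathbf J\mathbf x^{(b-1)}+h\big(\bar{\mathbf f}_b-\boldsymbol\zeta_b+\boldsymbol\eta_b\big),\qquad\|\boldsymbol\eta_b\|\le C\delta\Lambda_b,\tag{11}$$

$$\max_{i\in I_b}\|\mathbf x_i-\mathbf x^{(b-1)}\|\le Ch\Lambda_b,\qquad\|\mathbf y\|_{[b]}\le C\tau M^{-1/2}\Lambda_b.\tag{12}$$

Here $f_{\max}=\sup_{k,i}\|\mathbf f_{k,i}\|$ and

$$\Lambda_b=2^{-b}M\|\mathbf y_0\|_\pi+\sum_{j=1}^b2^{j-b}\big(\|\mathbf x^{(j-1)}\|+\|\mathbf v\|_{[j]}+f_{\max}\big).$$

Moreover, $\|\boldsymbol\zeta_b\|\le C\|\mathbf v\|_{[b]}$. For the noise of Assumption 2, the covariance of $\boldsymbol\zeta_b$ given the inputs is $(\mathbf G+O(\delta))/(nN)$, with the error in operator norm.

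We also need one fact about the noise. In the natural orthonormal basis for $\|\mathbf v\|^2=\sum_b\|\mathbf v\|_{[b]}^2$, its coordinates are independent Gaussians with variances $\sigma_k^2\pi_k/n\le C/(nN)$. A linear map $\mathbf A$ into $\mathbb R^M$ sees only an $M$-dimensional projection. If $\mathbf A$ depends only on the inputs, then w.h.p.

$$\|\mathbf A\mathbf v\|\le C\|\mathbf A\|\sqrt{M/(nN)}\le C\|\mathbf A\|/\sqrt{hN}.\tag{13}$$

In particular, w.h.p. $\|\boldsymbol\zeta_b\|\le C\delta$ for all $b\le M^q$. Chi-square tails also give $\|\mathbf v\|_{[b]}\le C$.

### A. MEAN BEHAVIOR MODEL

Let $\hat g$ be $g$ with $\operatorname{sign}(0)$ replaced by $[-1,1]$, and consider

$$\dot{\mathbf w}\in\mathbf F(\mathbf w_o-\mathbf w)-\gamma\mathbf w-\lambda\hat g[\mathbf w].\tag{14}$$

The map $w\mapsto\hat g[w]+\varepsilon w$ is maximal monotone, so

$$(\mathbf g-\mathbf g')^T(\mathbf w-\mathbf w')\ge-\varepsilon\|\mathbf w-\mathbf w'\|^2\quad\text{for }\mathbf g\in\hat g[\mathbf w],\ \mathbf g'\in\hat g[\mathbf w'].\tag{15}$$

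An inclusion driven by a maximal monotone map plus a Lipschitz map has a unique solution from each initial point [17]. This applies to (14).

**Theorem 1.** Under Assumptions 1–5, let $\mathbf w(s)$ solve (14) with $\mathbf w(0)=\mathbf 0$. Then w.h.p., for all $b$ with $bh\le T$,

$$\frac1{nN}\sum_{i\in I_b}\sum_k\|\mathbf w_{k,i}-\mathbf w(bh)\|^2\le C_T\delta.$$

If $\alpha-\lambda\varepsilon\ge1/K$, the bound $C\delta$ holds for all $b\le M^q$.

*Proof.* Since $\frac12\frac{d}{ds}\|\mathbf w\|^2\le-\alpha\|\mathbf w\|^2+C\|\mathbf w\|$, both $\mathbf w$ and $\dot{\mathbf w}$ are bounded on the range considered. For later use, allow any bounded solution of (14) and any initial state of (2).

Let $\mathbf g(s)\in\hat g[\mathbf w(s)]$ be the selection in (14), and put $\mathbf d_b=\mathbf w_o-\mathbf x^{(b)}-\mathbf w(bh)$. Let $\boldsymbol\Delta_b$ be the average of $\lambda(g[\mathbf w_{k,i-1}]-\mathbf g(s))$ over $k\sim\boldsymbol\pi$, $i\in I_b$ and $s\in[(b-1)h,bh]$. Integrating (14) and using (11) gives

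$$\mathbf d_b=\mathbf J\mathbf d_{b-1}-h\boldsymbol\Delta_b+O\big(h\delta(1+\Lambda_b)\big).$$

By (12), $\mathbf w_{k,i-1}-\mathbf w(s)$ differs from $\mathbf d_{b-1}$ by $O(\delta(1+\Lambda_b))$ in root mean square. Averaging (15), and using $\lambda\|\mathbf g\|\le K$, yields

$$\boldsymbol\Delta_b^T\mathbf d_{b-1}\ge-\lambda\varepsilon\|\mathbf d_{b-1}\|^2-C\delta(1+\Lambda_b^2).$$

Consequently,

$$\|\mathbf d_b\|^2\le\big(1-2(\alpha-\lambda\varepsilon)h\big)\|\mathbf d_{b-1}\|^2+Ch\delta(1+\Lambda_b^2),$$

$$\Lambda_b^2\le C\Big(1+4^{-b}M^2\|\mathbf y_0\|_\pi^2+\sum_{j\le b}2^{j-b}\|\mathbf d_{j-1}\|^2\Big).$$

Define $Y_0=\|\mathbf d_0\|^2+M^2\|\mathbf y_0\|_\pi^2$ and

$$Y_b=\big(1-2(\alpha-\lambda\varepsilon)h+C'\delta h\big)Y_{b-1}+C'\delta h.\tag{16}$$

For large $M$ we have $Y_{j-1}\le\frac32Y_j$. Hence the bounds $\|\mathbf d_j\|^2\le Y_j$ for $j<b$ imply $\Lambda_b^2\le C(1+Y_{b-1})$. With $C'$ large enough, induction gives $\|\mathbf d_b\|^2\le Y_b$.

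In the theorem $Y_0=0$, so $Y_b=O(\delta)$ on the stated ranges. Now apply (12). ∎

**Remark 1.** Setting $H_k=0$ turns $\mathbf F$ into the averaged input covariance, as in the independence theory. In general $\mathbf F$ is nonsymmetric and depends on the topology and the step-size. No Gaussian model for the weight errors is needed.

### B. MEAN SQUARE BEHAVIOR MODEL

For $\rho=0$ the algorithm is linear. Its error is the sum of a noise-free part and a noise-driven part, the latter being the solution for $\mathbf w_o=\mathbf 0$. Let $\mathrm{MSD}^v_b$ refer to the noise-driven part.

**Theorem 2.** Under Assumptions 1–5 with $\rho=0$, w.h.p. $N\,\mathrm{MSD}_b^v=V(bh)+o(1)$ uniformly for $bh\le T$, where

$$V(s)=\frac c{2\pi}\int_0^s\!\!\int_{-\pi}^{\pi}G(\omega)\,e^{-2s'(\gamma+\operatorname{Re}F(\omega))}\,d\omega\,ds'.\tag{17}$$

If $\alpha\ge1/K$, this holds uniformly for $b\le M^q$.

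*Proof.* Here $\mathbf f=\mathbf 0$ and $\tilde{\mathbf w}_0=\mathbf 0$. Since $\|\mathbf J\|^2\le1-2\alpha h+Ch^2$, the sums $h\sum_j\|\mathbf J\|^j$ and $h\sum_j\|\mathbf J\|^{2j}$ are bounded on the range considered.

Young's inequality applied to (11) gives $\sum_j\|\mathbf x^{(j)}\|^2\le C\|\mathbf v\|^2+C\delta^2\sum_j\|\mathbf x^{(j)}\|^2$. Thus $\sum_j\Lambda_j^2\le C\|\mathbf v\|^2$ for every sequence $\mathbf v$.

Let $\hat{\mathbf x}_b=-h\sum_{j\le b}\mathbf J^{b-j}\boldsymbol\zeta_j$. By Cauchy–Schwarz and (12), the linear maps taking $\mathbf v$ to

$$\hat{\mathbf x}_b,\qquad \mathbf x^{(b)}-\hat{\mathbf x}_b,\qquad \mathbf x_i-\mathbf x^{(b)}\quad(i\in I_b)$$

have norms at most $C\sqrt h$, $C\delta\sqrt h$ and $Ch$. By (13), w.h.p. the first vector is $O(N^{-1/2})$ and the other two are $o(N^{-1/2})$. It follows that $\Lambda_b\le C$, so $\|\mathbf y\|_{[b]}\le C\tau M^{-1/2}=o(N^{-1/2})$. Hence $N\,\mathrm{MSD}^v_b=N\|\hat{\mathbf x}_b\|^2+o(1)$.

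Given the inputs, $\|\hat{\mathbf x}_b\|$ is a $C(MN)^{-1/2}$-Lipschitz function of standard Gaussians. Thus $N\|\hat{\mathbf x}_b\|^2$ is w.h.p. within $o(1)$ of its conditional mean. The $\boldsymbol\zeta_j$ are conditionally independent, so by Lemma 1 this mean is

$$ch\sum_{j<b}\frac1M\operatorname{Tr}\big(\mathbf J^j\mathbf G(\mathbf J^j)^T\big)+O(\delta).$$

The Fourier coefficients of $F$ and $G$ decay geometrically, uniformly in $M$ (Appendix B). Hence $\mathbf F$ and $\mathbf G$ differ by $O(1)$ in Frobenius norm from the circulant matrices with the same symbols. For $jh\le T$, substituting these circulants changes each normalized trace by $O(M^{-1/2})$. What remains is a Riemann sum for (17). If $\alpha\ge1/K$, the terms with $jh>T$ contribute at most $Ce^{-T/K}$, and we let $T\to\infty$. ∎

### C. STABILITY BOUND OF THE STEP-SIZE

We call the network *stable at rate* $\chi>0$ if two properties hold:

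- $\limsup_{i\to\infty}i^{-1}\log\|\boldsymbol\Phi(i)\|\le-\mu\chi$ almost surely;
- the weights of (2) are bounded in probability, uniformly over all $i\ge0$.

The next lemma, proved in Appendix C, passes from a finite horizon to all times.

**Lemma 2.** Let $\mathbf B$ be primitive and $1/C\le\chi\le C$. Suppose that, for every $q$, w.h.p.

$$\|\boldsymbol\Phi(i)\|\le M^Ce^{-\chi\mu i}\quad\text{for all }i\le M^2.\tag{18}$$

Then for large $M$ the network is stable at rate $\chi-O(\log M/M)$. Also, $P(\|\tilde{\mathbf w}_i\|_\pi>M^{C'})\le C'/M$ for every $i$.

Our first stability result does not require a large network.

**Theorem 3.** Let Assumptions 1–3 hold.

(a) Fix $Z>1$. Suppose that $|1+cH_l|\ge1/K$ on $|z|=Z$ for every $l$, and that some $1+cH_k$ has a zero $z_0$ with $|z_0|>Z$. Then for each $1\le m\le M^q$, with probability $1-O(M^{-1/4})$, algorithm (2) satisfies

$$\max_{l,\ i\le m}|e_l(i)|\ge Z^m/(CM^{1/4}).$$

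In a fixed network, suitable $Z$ and $K$ exist whenever some $1+cH_k$ has a zero outside the unit circle.

(b) In a fixed network with $\gamma>0$, suppose that

$$\operatorname{Re}\big(1+cH_k(e^{\mathrm j\omega})\big)>\tfrac12c\,\pi_kS_k(\omega)\quad\text{for all }k,\omega.\tag{19}$$

Then for large $M$ the network is stable at rate $\gamma-o(1)$.

*Proof.* (a) Let $\mathcal H$ denote causal filtering by $cH_l$ at each node $l$. Put $\|\mathbf e\|_Z=\max_l(\sum_iZ^{-2i}e_l(i)^2)^{1/2}$. Unrolling (3) gives, componentwise,

$$\mathbf e_i+\mu\sum_{j<i}\beta^{i-1-j}\mathbf U_i\mathbf B^{i-j}\mathbf U_j^T\mathbf e_j=\mathbf b_i+O(iM^{-1/2}),$$

where $b_l(i)=\beta^{i-1}\mathbf u_{l,i}\mathbf w_o+v_l(i)$. By (7) and the row-stochasticity of $\mathbf B$, the operator on the left is within $\eta=C\sqrt{\log M/M}$ of $\mathbf I+\mathcal H$ in the $Z$-norm.

Set $\mathbf e$ and $\mathbf b$ to zero after time $m$. On the whole half-line we then have

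$$(\mathbf I+\mathcal H)\mathbf e=\mathbf b+\boldsymbol\nu+\mathbf s,\qquad\|\boldsymbol\nu\|_Z\le\eta(1+\|\mathbf e\|_Z).$$

Here $\mathbf s$ is the part of $\mathcal H\mathbf e$ after time $m$, so $\|\mathbf s\|_Z\le CZ^{-m}\max_{l,i\le m}|e_l(i)|$. Parseval's identity on $|z|=Z$ gives $\|\mathbf e\|_Z\le C(1+\|\mathbf b\|_Z+\|\mathbf s\|_Z)$.

Since $H_k'$ is bounded on $|z|\ge1$ and $|H_k(z)|\le C/|z|$ there, we have $Z+1/C\le|z_0|\le C$. Take the $z$-transform of component $k$ at $z_0$. The left side vanishes, so Cauchy–Schwarz gives

$$\Big|\sum_{i\le m}b_k(i)z_0^{-i}\Big|\le C\eta(1+\|\mathbf b\|_Z)+C\|\mathbf s\|_Z.$$

W.h.p. $\|\mathbf b\|_Z\le C\sqrt{\log M}$. The sum on the left is $v_k(1)/z_0$ plus an independent term, so its modulus exceeds $M^{-1/4}$ with probability $1-O(M^{-1/4})$. Then $\|\mathbf s\|_Z\ge M^{-1/4}/C$, which proves (a).

(b) Take $\mathbf v=\mathbf f=\mathbf 0$ and $m\le M^2$. Put $\mathbf x_i'=\beta^{-i}\mathbf x_i$, $\mathbf e'_i=\beta^{-i}\mathbf e_i$ and $\|\mathbf e'\|^2=\sum_{i\le m}\|\mathbf e_i'\|_\pi^2$. By (3) and (9),

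$$(\mathbf u_{k,i}\mathbf x'_{i-1})_k=\beta\mathbf e_i'+\mu\sum_{j<i}\mathbf U_i\mathbf D^{i-j}\mathbf U_j^T\mathbf e_j'-\mathbf U_i\mathbf D^{i-1}\mathbf y_0.$$

By (7) and (10), the middle operator is within $o(1)$ of nodewise convolution with $c(p_k(t)-\pi_k)r_k(t)$, $t\ge1$. The real part of its frequency response is $c\operatorname{Re}H_k-c\pi_k(S_k-r_k(0))/2$. Also, (7) gives

$$\mu\Big\|\sum_k\pi_k\mathbf u_{k,i}^Te_k'(i)\Big\|^2=c\sum_k\pi_k^2r_k(0)e_k'(i)^2+o(\|\mathbf e'_i\|_\pi^2).$$

Expand $\|\mathbf x'_i\|^2-\|\mathbf x'_{i-1}\|^2$ by (8), substitute these identities, and sum over $i\le m$. Up to $o(\mu\|\mathbf e'\|^2)$, the quadratic terms form $-\mu$ times a Toeplitz form whose symbol at node $k$ is $2\operatorname{Re}(1+cH_k)-c\pi_kS_k$. By (19),

$$\|\mathbf x_m'\|^2+\mu\|\mathbf e'\|^2/C\le\|\mathbf x_0\|^2+C\mu\sqrt M\,\|\mathbf y_0\|_\pi\|\mathbf e'\|.$$

Hence $\|\mathbf x'_m\|+\sqrt\mu\,\|\mathbf e'\|\le C\|\tilde{\mathbf w}_0\|_\pi$. Equation (9) gives the same bound for $\beta^{-m}\|\mathbf y_m\|_\pi$. Thus $\|\boldsymbol\Phi(m)\|\le C\beta^m$, and Lemma 2 applies. ∎

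For white inputs and doubly stochastic weights, (19) reads $c\,r_k(0)<2N$, so the stable range grows linearly with $N$. Color together with short cycles removes this gain.

**Corollary 1.** In a fixed network, let $c_{\rm div}$ be the infimum of the values of $c$ to which Theorem 3(a) applies. Then, for every $k$ and $t\ge1$,

$$c_{\rm div}\le\frac{4t}{p_k(t)\,|r_k(t)|}.\tag{20}$$

In particular, the uniform rule on neighborhoods $N_k$ gives $c_{\rm div}\le4|N_k|/|r_k(1)|$.

*Proof.* Let $c<c_{\rm div}$. The function $1+cH_k(1/z)$ omits $(-\infty,0]$ on the unit disc, since otherwise $1+c'H_k$ would vanish outside the unit circle for some $c'\le c$. It is therefore the square of a function with positive real part and constant term $1$. By Carathéodory's inequality, the other Taylor coefficients of that function have modulus at most $2$. The $t$th coefficient of its square thus has modulus at most $4+4(t-1)=4t$. ∎

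No fixed leaky factor prevents the divergence in Theorem 3(a). There is also a slower instability, which leakage does remove.

**Theorem 4.** Let Assumptions 1–5 hold.

(a) If $\gamma\ge\gamma_*+1/K$, then for large $M$ the network is stable at rate $\gamma-\gamma_*-C\delta$.

(b) For every $\gamma$, w.h.p. $\|\boldsymbol\Phi(bn)\|\ge e^{(\gamma_*-\gamma)bh}-C_T\delta$ whenever $bh\le T$.

(c) If $\gamma\le\gamma_*-1/K$, the curve (17) satisfies $V(s)\ge e^{2(\gamma_*-\gamma)s}/(Cs)$ for all $s\ge1$.

*Proof.* (a) For $\mathbf v=\mathbf f=\mathbf 0$, equation (11) gives $\|\mathbf x^{(b)}\|^2\le(1-2\alpha h)\|\mathbf x^{(b-1)}\|^2+Ch\delta\Lambda_b^2$. The induction used for (16), now without constant terms, yields

$$\Lambda_b^2\le C(1-2\alpha h+C\delta h)^{b-1}\big(\|\mathbf x_0\|^2+M^2\|\mathbf y_0\|_\pi^2\big).$$

By (12), $\|\tilde{\mathbf w}_i\|_\pi\le C\sqrt n\,\Lambda_b$ on $I_b$. So (18) holds with $\chi=\alpha-C\delta$, in fact for all $i\le M^q$. Apply Lemma 2.

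(b) For $\mathbf v=\mathbf f=\mathbf 0$ and $\mathbf y_0=\mathbf 0$, equation (11) and Gronwall's inequality give $\|\mathbf x^{(b)}-\mathbf J^b\mathbf x_0\|\le C_T\delta\|\mathbf x_0\|$. Let $\omega_0$ minimize $\operatorname{Re}F$. The unit vector $\mathbf z$ with entries $M^{-1/2}e^{\mathrm j\omega_0m}$ satisfies $\|\mathbf F\mathbf z-F(\omega_0)\mathbf z\|\le CM^{-1/2}$. Hence

$$\|\mathbf J^b\|\ge|1-h(F(\omega_0)+\gamma)|^b-C_TM^{-1/2}\ge e^{(\gamma_*-\gamma)bh}-C_T\delta.$$

(c) Here $|F(\omega_0)|\ge1/K$, so (5) gives $G(\omega_0)\ge1/C$. Both $F$ and $G$ are uniformly Lipschitz. Restrict (17) to $|\omega-\omega_0|\le1/(Cs)$ and $s-1\le s'\le s$. ∎

**Remark 2.** Thus $\gamma_*$ is the critical leaky factor. It can be positive only if some $1+cH_k$ fails to be positive real. This is impossible when $H_k=0$, and Section IV-B shows that it happens in an ordinary network.

### D. STEADY STATE PERFORMANCE

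If $\alpha>\lambda\varepsilon$, the negative of the right side of (14) is maximal and strongly monotone. It therefore has a unique zero $\mathbf w_*$ [17], given by

$$\mathbf F(\mathbf w_o-\mathbf w_*)-\gamma\mathbf w_*\in\lambda\hat g[\mathbf w_*].$$

**Theorem 5.** Let Assumptions 1–5 hold, with $\alpha-\lambda\varepsilon\ge1/K$. For every $b$ with $bn\ge2M^2$, however large, the following hold with probability at least $1-C/M$ and with error terms independent of $b$.

(a) $\mathrm{MSD}_b=\|\mathbf w_o-\mathbf w_*\|^2+O(\sqrt\delta)$.

(b) If $\gamma=\rho=0$, then $\mathbf w_*=\mathbf w_o$ and

$$\mathrm{MSD}_b=\frac{\mu M}{2N}\left(\frac1{2\pi}\int_{-\pi}^\pi\frac{G(\omega)}{\operatorname{Re}F(\omega)}\,d\omega+o(1)\right).\tag{21}$$

*Proof.* Restart the analysis $\lceil M^2/n\rceil$ blocks before time $bn$. By Lemma 2 and the proof of Theorem 4(a), the state there has norm at most $M^C$ with probability $1-C/M$. Lemma 1 holds for all initial states at once, so the dependence of this state on the data is harmless.

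For (a), strong monotonicity gives $\|\mathbf w_*\|\le C$. Use (16) with $\mathbf w(s)\equiv\mathbf w_*$. At the last two blocks, $Y\le M^Ce^{-M/C}+C\delta$, and (12) gives the claim.

For (b), the restart state contributes at most $M^Ce^{-M/C}$ by linearity. Theorem 2 evaluates the rest as $(V(\infty)+o(1))/N$. ∎

**Remark 3.** Suppose that $\pi_k=1/N$ and that all nodes share the same $S$, $H$ and $\sigma^2$. Then (21) becomes

$$\mathrm{MSD}_b\sim\frac{\mu M\sigma^2}{2N}\cdot\frac1{2\pi}\int_{-\pi}^\pi\frac{d\omega}{1+c\operatorname{Re}H(e^{\mathrm j\omega})}.$$

The first factor is the standard prediction of the independence theory [3]. Since $\operatorname{Re}H$ has zero mean, Jensen's inequality shows that the second factor exceeds one unless $H\equiv0$.

### E. COMPUTATIONAL COMPLEXITY OF CANCELING THE FEEDBACK

A node that knows the first $t_0$ coefficients of (4) can cancel most of its feedback, in the spirit of the Onsager correction in message passing [18]. In the adaptation step, it replaces $e_k(i)$ by

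$$\hat e_k(i)=e_k(i)+c\sum_{t=1}^{t_0}p_k(t)r_k(t)\,\hat e_k(i-t),\qquad \hat e_k(i)=0\ \text{ for } i\le0.$$

This costs $t_0$ multiplications, additions and memory words, and no communication.

In the proof of Lemma 1, the only change is that (25) holds for $\hat{\mathbf e}$ with the first $t_0$ coefficients of $\mathcal H$ removed. Under Assumptions 1–4, Theorems 1 and 2 therefore hold with $H_k$ replaced by its tail, which is $O(\theta^{t_0})$. For any fixed $c$, this tail satisfies Assumption 5 with $K\ge2$ once $t_0$ is a large enough constant.

## IV. EXAMPLES

Both examples are analytical. All nodes have $r_k(t)=r_0\kappa^{|t|}$ with $0<\kappa<1$. The colored inputs of [1] have $\kappa=0.7$.

### A. A FIXED SYMMETRIC NETWORK

Let $\mathbf B$ be symmetric, positive semidefinite and primitive, and let $\gamma>0$. Put

$$\vartheta=\max_k\big[\kappa\mathbf B(\mathbf I+\kappa\mathbf B)^{-1}\big]_{kk}.$$

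Each $H_k(z)/r_0$ is a convex combination of terms $x/(z-x)$ with $0\le x\le\kappa$. On the unit circle, the real part of each term is smallest at $z=-1$. The term from the eigenvalue $1$ of $\mathbf B$ combines with $-S(\omega)/(2Nr_0)$ to give the constant $-1/(2N)$. So (19) need only be checked at $\omega=\pi$.

On the other hand, if $cr_0\vartheta>1$, some $1+cH_k$ is negative at $-1$ and has a zero in $(-\infty,-1)$. Theorem 3 therefore gives, for large $M$,

$$\text{divergence if }\ \frac1{cr_0}<\vartheta,\qquad\text{stability if }\ \frac1{cr_0}>\vartheta+\frac{1-\kappa}{2N(1+\kappa)}.$$

For $N=20$, $\kappa=0.7$ and self-weights at least $1/2$, we have $\vartheta\ge0.35/1.7$. The two step-size bounds then differ by less than $2.2\%$.

### B. A RING THAT NEEDS LEAKAGE

Take a ring with uniform weights $1/3$, $\kappa=0.7$ and $N=\lfloor M^{1/6}\rfloor$. Then $\tau=O(N^2)$, so Assumption 4 holds. For $t<N$ the return probabilities equal those of the infinite line. Uniformly on $|z|\ge1$,

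$$H_k(z)\to r_0\big(f(\kappa/z)^{-1/2}-1\big),\qquad f(x)=(1-x)(1+x/3).$$

In the disc $|x|\le\kappa$, the function $f$ is real only on the real axis, where it decreases. The limiting loop therefore has a zero in $|z|\ge1$ exactly when

$$cr_0\ge\big(1-f(-0.7)^{-1/2}\big)^{-1}=8.060\ldots$$

At $\omega=2\pi/3$ we have $f\approx1.315+0.26269\,\mathrm j$ and $\operatorname{Re}f^{-1/2}=0.85935\ldots$ Hence $\operatorname{Re}F(2\pi/3)<0$ once $cr_0\ge7.12$. There are two consequences for large $M$.

- For $7.12\le cr_0\le8.05$, the loops are stable but $\gamma_*$ is positive and bounded away from zero. Plain DLMS has the exponential growth of Theorem 4(b) and (c). Any fixed $\gamma$ above the limit of $\gamma_*$ makes leaky DLMS, LZA-DLMS and LRZA-DLMS stable.
- For $cr_0\ge8.07$, Theorem 3(a) applies for every fixed leaky factor.

With white inputs of the same power, the same rings have $\gamma_*=-r_0$ and are stable for every fixed $c$, without leakage.

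## V. CONCLUSIONS

On colored delay lines, each node of a long diffusion filter passes its error through a loop determined by the input correlation and the return probabilities of the network. In fixed networks, these loops impose a local cap on the step-size that no fixed leaky factor lifts. In large, balanced, well-mixing networks with stable loops, they determine the learning curve, the steady state and the critical leakage. The premise of [1] is thus correct in an identifiable range of step-sizes. Two questions remain open: the gap between the two parts of Theorem 3, and whether the growth proved here persists for all time at a fixed $M$.

## APPENDIX A: ESTIMATES ON THE INPUTS

*Proof of (7).* We use the Hanson–Wright inequality [15]: for independent centered sub-Gaussian variables,

$$P\big(|\boldsymbol\xi^T\mathbf A\boldsymbol\xi-E\boldsymbol\xi^T\mathbf A\boldsymbol\xi|>s\big)\le2\exp\big(-\min\{s^2/\|\mathbf A\|_F^2,\ s/\|\mathbf A\|\}/C\big).$$

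It extends to infinite sequences by truncation. Each regressor is the image of the innovations under a linear map of norm at most $C$. So $\mathbf u_{k,i}\mathbf u_{l,j}^T$ is a quadratic form with $\|\mathbf A\|\le C$ and rank at most $M$. A union bound gives (7).

Now let Assumption 4 hold. Let $\mathbf A_k$ be deterministic $n\times n$ matrices with $\|\mathbf A_k\|\le C$. We claim that w.h.p., for all times and blocks up to $M^q$,

$$\Big\|\sum_k\pi_k\mathbf u_{k,i}^T\mathbf u_{k,i}\Big\|\le CM/N,\tag{22}$$

$$\Big\|\frac1n\sum_k\pi_k\big(\mathbf X_k^T\mathbf A_k\mathbf X_k-E\,\mathbf X_k^T\mathbf A_k\mathbf X_k\big)\Big\|\le C\delta.\tag{23}$$

*Proof of (22).* Consider the $N\times M$ matrix with rows $\mathbf u_{k,i}$. Its bilinear form at any two unit vectors is sub-Gaussian with parameter $C$. A union bound over $1/4$-nets, with at most $9^{N+M}$ pairs, bounds its norm by $C\sqrt M$. Now use $\pi_k\le K/N$.

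*Proof of (23).* The matrix $\mathbf X_k$ is Toeplitz. Its norm is at most the maximum modulus of the trigonometric polynomial formed from its $n+M-1$ samples. Each value of this polynomial is sub-Gaussian with parameter $C\sqrt M$, and its maximum is at most twice the maximum over $CM$ equispaced points. Thus $P(\|\mathbf X_k\|^2>sM)\le CMe^{-s/C}$.

Restrict the $k$th summand to the event $\|\mathbf X_k\|^2\le CM\log M$. W.h.p. this leaves the sum unchanged, and it changes the mean by $O(1/M)$. The restricted summands $\mathbf Z_k=(\pi_k/n)\mathbf X_k^T\mathbf A_k\mathbf X_k$ are independent and satisfy

$$\|\mathbf Z_k\|\le R:=CN^{-2/3}\log M,\qquad \mathbf Z_k\mathbf Z_k^T,\ \mathbf Z_k^T\mathbf Z_k\preceq CR\,\frac{\pi_k}n\mathbf X_k^T\mathbf X_k.$$

Since $\|E\mathbf X_k^T\mathbf X_k\|\le Cn$, both matrix variances of the sum are at most $CR$.

The matrix Bernstein inequality [16] applies to independent centered $M\times M$ summands with norms at most $R'$ and matrix variances at most $\sigma^2$. It states that their sum has norm above $s$ with probability at most $2M\exp(-s^2/(2\sigma^2+2R's/3))$. Taking $s=C\sqrt{R\log M}=O(\delta)$ proves (23). ∎

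## APPENDIX B: PROOF OF LEMMA 1

*Step 1: the averaged matrices.* The derivative of $H_k$ is uniformly bounded on $|z|\ge(1+\theta)/2$. By Assumption 5, $|1+cH_k|\ge1/(2K)$ on $|z|\ge\theta_1$ for some fixed $\theta_1<1$. Cauchy's estimate shows that the impulse response of $1/(1+cH_k)$ satisfies $|q_k(t)|\le C\theta_1^t$. The Fourier coefficients of $F$ and $G$ therefore decay geometrically.

Apply (23) with $\mathbf A_k$ equal to $\mathbf I$, $\mathbf Q_k$ and $N\pi_k\sigma_k^2\mathbf Q_k\mathbf Q_k^T$. The matrix $E\,\mathbf u_{k,i}^T\mathbf u_{k,i-t}$ is Toeplitz with symbol $S_k(\omega)e^{-\mathrm j\omega t}$. Summing over lags shows that the three means are $O(1)$, $\mathbf F+O(1/n)$ and $\mathbf G+O(1/n)$.

Let $\mathcal U_b\mathbf x=(\mathbf u_{k,i}\mathbf x)_{k,\,i\in I_b}$. Its adjoint for the block norm is $\mathcal U_b^*\mathbf e=n^{-1}\sum_{i\in I_b}\sum_k\pi_k\mathbf u_{k,i}^Te_k(i)$. Let $\mathcal H$ be nodewise filtering by $cH_k$, and let $\mathcal Q=(\mathbf I+\mathcal H)^{-1}$ have blocks $\mathcal Q_{bj}$. The first two choices of $\mathbf A_k$ give

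$$\|\mathcal U_b\|\le C,\qquad\|\mathcal U_b^*\mathcal Q_{bb}\mathcal U_b-\mathbf F\|\le C\delta.\tag{24}$$

Since $\boldsymbol\zeta_b=\mathcal U_b^*\mathcal Q_{bb}\mathbf v$, its norm bound follows. The third choice gives its covariance. The rest of the proof is deterministic, on the event where (7) and (22)–(24) hold.

*Step 2: the disagreement.* Call a causal operator *local of size $s$* if its $(b,j)$ block has norm at most $Cs\,8^{j-b}$. If its kernel at lag $t$ has norm at most $se^{-t/(3\tau)}$, it is local of size $s\tau$. This follows from Young's inequality and $n/\tau\to\infty$. Likewise, $\mathcal Q$ is local of size $1$.

By (9), $\mathbf U_i\mathbf y_{i-1}=-(\mathcal K\mathbf e)_i+\mathbf s_i$, where

$$(\mathcal K\mathbf e)_i=\mu\sum_{j<i}\beta^{i-1-j}\mathbf U_i\mathbf D^{i-j}\mathbf U_j^T\mathbf e_j,\qquad\|\mathbf s\|_{[b]}\le C\sqrt M\,8^{-b}\|\mathbf y_0\|_\pi+C\tau M^{-1/2}f_{\max}.$$

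By (7), the $(k,l)$ entry of $\mathcal K-\mathcal H$ at lag $t$ has modulus at most

$$C\sqrt{\log M/M}\;|\mathbf D^t|_{kl}+C\theta^t(t/M+1/N)1_{k=l}.$$

By (10), $\mathcal K-\mathcal H$ is local of size $\tau\sqrt{\log M/M}+1/N=O(\delta)$.

*Step 3: motion of the average within a block.* Unrolling (8) from time $(b-1)n$ gives, for $i\in I_b$,

$$\mathbf u_{k,i}\mathbf x_{i-1}=\mathbf u_{k,i}\mathbf x^{(b-1)}+\mathbf u_{k,i}\mathbf z_i-(\mathcal L_b\mathbf e)_k(i),$$

$$(\mathcal L_b\mathbf e)_k(i)=\mu\sum_{j\in I_b,\ j<i}\beta^{i-1-j}\sum_l\pi_l\,\mathbf u_{k,i}\mathbf u_{l,j}^Te_l(j).$$

The vector $\mathbf z_i$ collects the leakage and the forcing. It starts at zero and has increments of norm at most $C\mu(\|\mathbf x^{(b-1)}\|+f_{\max})$. Applying $\|\mathcal U_b\|\le C$ to each increment bounds the block norm of $\mathbf u_{k,i}\mathbf z_i$ by $Ch(\|\mathbf x^{(b-1)}\|+f_{\max})$.

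Up to bounded diagonal factors, $\mathcal L_b$ is the part of $h\,\mathcal U_b\mathcal U_b^*$ that is strictly lower triangular in time. Repeated bisection of $I_b$ writes this part as a sum of $\lceil\log_2n\rceil$ operators. Each is a direct sum of submatrices of $h\,\mathcal U_b\mathcal U_b^*$. Hence $\|\mathcal L_b\|\le Ch\log n\le C\delta$.

*Step 4: closing the loop.* Steps 2 and 3 show that, on block $b$,

$$(\mathbf I+\mathcal H)\mathbf e=\mathcal U_b\mathbf x^{(b-1)}+\mathbf v+\boldsymbol\nu,\tag{25}$$

$$\|\boldsymbol\nu\|_{[b]}\le C\delta\Big(8^{-b}M\|\mathbf y_0\|_\pi+\|\mathbf x^{(b-1)}\|+f_{\max}+\sum_{j\le b}8^{j-b}\|\mathbf e\|_{[j]}\Big).$$

Put $E_b=\sum_{j\le b}2^{j-b}\|\mathbf e\|_{[j]}$. The convolution of the sequences $8^{-m}$ and $2^{-m}$, $m\ge0$, is at most $\frac43 2^{-m}$. Applying $\mathcal Q$ to (25) therefore gives $E_b\le C\Lambda_b+C\delta E_b$. For large $M$,

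$$E_b\le C\Lambda_b,\qquad\|\mathcal Q\boldsymbol\nu\|_{[b]}\le C\delta\Lambda_b.$$

The first bound in (12) now follows from (8) and $\|\mathcal U_b^*\|\le C$. The second follows from (9), because the map from $\mathbf e$ to $\mathbf y$ is local of size $\mu\sqrt M\,\tau$.

*Step 5: the block update.* Within a block, all powers of $\beta$ equal $1+O(h)$, and $\beta^n=1-\gamma h+O(h^2)$. Thus (8) gives

$$\mathbf x^{(b)}=(1-\gamma h)\mathbf x^{(b-1)}+h\bar{\mathbf f}_b-h\,\mathcal U_b^*\mathbf e+O(h^2\Lambda_b).$$

By Step 4,

$$\mathcal U_b^*\mathbf e=\sum_{j\le b}\mathcal U_b^*\mathcal Q_{bj}\big(\mathcal U_j\mathbf x^{(j-1)}+\mathbf v\big)+O(\delta\Lambda_b).$$

By (24), the term $j=b$ equals $\mathbf F\mathbf x^{(b-1)}+\boldsymbol\zeta_b+O(\delta\Lambda_b)$.

For $j<b$, the part of $\mathcal Q_{bj}$ with output at the $m$th instant of $I_b$ has norm at most $C\theta_1^{m+(b-j-1)n}$. By (22), the restriction of $\mathcal U_b^*$ to one instant has norm at most $C\sqrt{M/(nN)}\le C\delta$. Summing over $m$ gives $\|\mathcal U_b^*\mathcal Q_{bj}\|\le C\delta\,8^{j-b}$. These terms contribute $O(\delta\Lambda_b)$, which proves (11). ∎

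## APPENDIX C: PROOF OF LEMMA 2

Let $m=M^2$ and

$$W=\mu\sum_{i\le m}\sum_k\big(\|\mathbf u_{k,i}\|^2+\|\mathbf u_{k,i}\|\,|v_k(i)|+C\big).$$

Then $(EW^2)^{1/2}\le CM^3$. By (3), for every $i\le m$,

$$\log\|\boldsymbol\Phi(i)\|\le W,\qquad\log(1+\|\tilde{\mathbf w}_i\|_\pi)\le\log(1+\|\tilde{\mathbf w}_0\|_\pi)+W.$$

By stationarity and a union bound, (18) holds w.h.p. from every starting time in $[0,m]$. W.h.p. the forcing terms in (3) are also polynomially bounded, whatever the state. So there is an event $\mathcal E$ of probability at least $1-M^{-8}$ on which, for every initial state,

$$\|\boldsymbol\Phi(m)\|\le M^Ce^{-\chi cM},\qquad\|\tilde{\mathbf w}_m\|_\pi\le e^{-2}\|\tilde{\mathbf w}_0\|_\pi+M^C.$$

On the same event, $\|\tilde{\mathbf w}_i\|_\pi\le M^C(1+\|\tilde{\mathbf w}_0\|_\pi)$ for all $i\le m$.

Put $\Xi=(1+W)1_{\mathcal E^c}$. By Cauchy–Schwarz, $E\,\Xi\le C/M$. Let $\Xi_j$ and $W_j$ be the corresponding variables on the $j$th interval of length $m$. They are stationary and ergodic, since the data are functions of i.i.d. sequences. Submultiplicativity and Birkhoff's theorem give, almost surely,

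$$\limsup_{j\to\infty}\frac1j\log\|\boldsymbol\Phi(jm)\|\le-\chi cM+C\log M.$$

Since $W_j/j\to0$, intermediate times do not affect the rate. Dividing by $m$ proves the first stability property.

For the weights, let $R_j=\log_+\big((1+\|\tilde{\mathbf w}_{jm}\|_\pi)/M^{C+1}\big)$. The bounds above give $R_0=0$ and $R_j\le(R_{j-1}-1+\Xi_j)_+$. Hence

$$R_j\le\sup_{L\ge0}\ \sum_{l=j-L+1}^{j}(\Xi_l-1).$$

The right side is almost surely finite because $E\,\Xi<1$, and its law does not depend on $j$. Together with the bound by $W_{j+1}$ at intermediate times, this proves boundedness in probability.

Finally, the maximal ergodic inequality gives $P(R_j>0)\le E\,\Xi\le C/M$. Intersecting with the event $\mathcal E$ for the next interval gives the polynomial bound at every time. ∎
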